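# A Short Proof of Convergence Time Bounds for Quantized Gossip on Complete Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Ishii bounded the mean convergence time of two quantized gossip algorithms on the complete digraph with $n$ nodes and uniformly activated edges. For initial states in a fixed interval, they obtained $O(n^2)$ for consensus and, as their main result, $O(n^3)$ for averaging. In this paper we give short, self-contained proofs of both bounds, including their constants. For averaging we use the sum of a node's state and surplus as its variable, and show that the range of these sums never expands. The time for this range to shrink is bounded by a single one-step estimate for a sum of three harmonic numbers. Under the same assumptions, the argument improves the averaging bound to $O(n^2\log n)$.

## I. INTRODUCTION

In a *quantized gossip* algorithm, the nodes of a network hold integers and revise them through randomly scheduled pairwise communication. The aim is either *consensus*, where any common value is acceptable, or *averaging*, where every node must reach the initial average rounded up or down. Averaging is harder when communication is directed, because an update made by the receiver alone changes the state sum. Cai and Ishii [2] resolved this by storing the change in a *surplus* variable.

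In [1], the same authors analyzed their consensus algorithm, and a version of their averaging algorithm with binary surpluses, on complete digraphs with uniform edge activation. For initial states in a fixed interval, they bounded the mean convergence times by $O(n^2)$ and $O(n^3)$, respectively. The second bound is their main theorem. Its proof splits the total surplus into two history-dependent parts and builds a Lyapunov function from them. It then compares the motion on each level set with a two-row Markov chain, whose hitting times are computed from difference equations. A further chain is needed when the average is not an integer.

In this paper we prove that theorem by counting edges. Call the sum of a node's state and surplus its *load*. In terms of loads the algorithm has only two actions, a comparison and a transfer of one unit, and neither expands the range of the loads. We count three kinds of nodes at the ends of this range, and show that the sum of the corresponding harmonic numbers decreases in expectation at every step until the range shrinks. No auxiliary chain is constructed, and integer and non-integer averages are treated together. In the setting of [1] the resulting bound is $O(n^2\log n)$, and it implies the original bound for every $n\ge 2$. Such a tightening was left open in [1, Section V]. The consensus bound is proved by the same method.

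The closest work is [1], and we know of no other proof of its averaging bound. We take from it the conservation of the total load, and the idea of following a shrinking interval, which is used there for the consensus time. Transfers and swaps of integer loads underlie the algorithms of Kashyap, Başar, and Srikant [3], whose convergence time is studied further in [4]–[6]. Those works concern undirected graphs and have no surpluses. In load balancing, Ganesh et al. [7] divide time into phases according to the maximum load and bound each phase by a harmonic sum. For consensus with unit steps, Cooper, Radzik, and Shiraga [8, Lemma 6] bound the time to eliminate an extreme value by a coupling with two-valued voting.

Our only probabilistic tool is the classical additive drift theorem. Rescaling a count logarithmically before applying it is also standard; see [9] for both. What we add is the description of the averaging algorithm by loads, and a Lyapunov function in which the one kind of backward step is paid for by transfers.

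### A. Setup and Organization

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without selfloops on $\mathcal V=\{1,\dots,n\}$, where $n\ge2$. At each time $k=0,1,\dots$ one edge $(j,i)$ is activated; we call $j$ the *sender* and $i$ the *receiver*. Node $i$ holds a state $x_i(k)\in\mathbb Z$, and the initial vector lies in
$$\mathcal X:=\{x\in\mathbb Z^n: m\le x_i\le M,\ i\in\mathcal V\},\qquad m<M.$$
The condition $m<M$ is implicit in [1], since for $m=M$ the strict bounds there would read $0<0$. Our assumptions are those of [1].

*Assumption* 1. $\mathcal G$ is complete, so it has $N:=n(n-1)$ edges.

*Assumption* 2. The activated edge is uniformly distributed on $\mathcal E$ and independent of the past.

We write $H(r):=\sum_{l=1}^r 1/l$, with $H(0)=0$, and omit the time argument when it is clear.

Section II treats consensus and contains the drift lemma, which is the only part of it needed later. Section III states the main theorem and introduces the loads and the Lyapunov function. Section IV proves the theorem. Section V examines tightness in an example, and Section VI concludes.

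## II. CONVERGENCE TIME OF THE CONSENSUS ALGORITHM

### A. Problem Formulation

In the quantized consensus (**QC**) algorithm, activating $(j,i)$ has no effect if $x_i=x_j$. Otherwise the receiver replaces $x_i$ by an integer in $(x_i,x_j]$ if $x_i<x_j$, and by an integer in $[x_j,x_i)$ if $x_i>x_j$. The choice may be random and may depend on the past. Let $E_{qc}(x_0)$ be the mean of the first time at which all states are equal, given $x(0)=x_0$. We prove the following bound, which is [1, Theorem 1].

*Theorem* 1. Under Assumptions 1 and 2,
$$\max_{x_0\in\mathcal X}E_{qc}(x_0)<n(n-1)(M-m).$$

### B. Preliminaries on Drift

Let $\mathcal F_k$ denote the history before the activation at time $k$. For a bounded process $V(k)$ determined by $\mathcal F_k$, define
$$\Delta V(k):=N\cdot\mathbb E[V(k+1)-V(k)\mid\mathcal F_k].$$
By Assumption 2, $\Delta V$ is the sum, over all edges, of the mean change in $V$ caused by activating that edge. The next lemma is the additive drift theorem (cf. [9, Theorem 1]).

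*Lemma* 1. Let $V\ge0$ have a given initial value $V(0)$, and let $\tau$ be a stopping time such that $\Delta V(k)\le-1$ whenever $k<\tau$. Then $\mathbb E[\tau]\le NV(0)$.

*Proof.* The event $\{\tau>k\}$ belongs to $\mathcal F_k$. Summing the increments therefore gives, for every $K$,
$$0\le\mathbb E[V(\min\{K,\tau\})]\le V(0)-\frac1N\sum_{k=0}^{K-1}\mathbb P[\tau>k].$$
Let $K\to\infty$. ∎

### C. Proof of Theorem 1

Let $a<b$ be the smallest and largest initial states. All later states lie in $[a,b]$. Let $z(k)\le n/2$ be the smaller of the numbers of nodes in state $a$ and in state $b$, and let $\tau$ be the first time at which $z=0$. At time $\tau$ the range of the states has shrunk by at least one. This can happen at most $M-m$ times, so by restarting after each shrinkage it suffices to prove $\mathbb E[\tau]<N$. If $n=2$, then $\tau=1<N$, so assume $n\ge3$.

For integers $z\ge0$ put
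$$f(z):=\sum_{l=1}^{\lfloor n/2\rfloor}\frac{\min\{z,l\}}{l(n-l)},$$
a function modeled on the hitting time formula in [1, Lemma 2]. It is non-decreasing. For $1\le z\le n/2$ its second difference at $z$ equals $-1/(z(n-z))$, because only the term $l=z$ contributes.

Fix $k<\tau$, and let $S$ be the set of nodes in an extreme state that is held by exactly $z$ nodes. Each of the $z(n-z)$ edges entering $S$ removes one node from $S$. Each of the $z(n-z)$ edges leaving $S$ adds at most one, and no other edge changes $S$. The next value of $z$ is at most the next size of $S$, so
$$\Delta f(z)\le z(n-z)\,[f(z-1)-2f(z)+f(z+1)]=-1 .$$
Lemma 1 gives
$$\mathbb E[\tau]\le Nf(z(0))\le N\sum_{l=1}^{\lfloor n/2\rfloor}\frac1{n-l}<N,$$
since every summand is at most $2/n$ and the first is strictly smaller. ∎

## III. THE AVERAGING ALGORITHM AND A LYAPUNOV FUNCTION

### A. Problem Formulation

In the quantized averaging (**QA**) algorithm of [1], node $i$ also holds a surplus $s_i\in\{0,1\}$, initially $0$. Activating $(j,i)$ has the following effect.

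**(R1)** If $x_i=x_j$ and $(s_j,s_i)=(1,0)$, then $(s_j,s_i)\leftarrow(0,1)$.

**(R2)** If $x_i<x_j$ and $s_i+s_j>0$, then $x_i\leftarrow x_i+1$ and $(s_j,s_i)\leftarrow(0,\,s_i+s_j-1)$.

**(R3)** If $x_i>x_j$ and $s_i=s_j=0$, then $x_i\leftarrow x_i-1$ and $s_i\leftarrow1$.

In all remaining cases, which [1] lists separately, no variable changes.

Let $\mu:=\frac1n\sum_i x_i(0)$. The convergence time $T_{qa}$ is the first time at which $(x,s)$ belongs to
$$\mathscr A:=\{(x,s): x_i\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\},\ i\in\mathcal V\},$$
and $E_{qa}(x_0)$ is its mean given $x(0)=x_0$. The main result is as follows.

*Theorem* 2. Under Assumptions 1 and 2,
$$\max_{x_0\in\mathcal X}E_{qa}(x_0)<3n(n-1)H(n-1)(M-m).\tag{1}$$
In particular, for every integer $R\in[0,n-1]$,
$$\max_{x_0\in\mathcal X}E_{qa}(x_0)<n^2(n-1)\frac{3(M-m)}2+n(n-1)\frac{R(R-1)}{n-(R/2)}.\tag{2}$$

Inequality (2) is [1, Theorem 2], where $R$ is the remainder of the initial state sum modulo $n$.

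### B. Loads

Define the *load* of node $i$ by $y_i:=x_i+s_i$.

*Lemma* 2. Activating $(j,i)$ acts as follows, where the conditions refer to the values before the step.

(a) *Comparison.* If $s_j=0$, then the loads and $s_j$ are unchanged. The new value of $s_i$ is $1$ if $y_i>y_j$, and $0$ otherwise.

(b) *Transfer.* If $s_j=1$ and $y_j>y_i$, then one unit of load moves from $j$ to $i$, and $s_j$ becomes $0$. If moreover $y_j=y_i+1$, then the new value of $s_i$ is $1$.

(c) If $s_j=1$ and $y_j\le y_i$, then nothing changes.

*Proof.* Substitute $x=y-s$ in the rules. The table lists every case in which a rule applies, and (a)–(c) can be read from it.

| $(s_j,s_i)$ | condition | rule | new $(s_j,s_i)$ | new $(y_j,y_i)$ |
|---|---|---|---|---|
| $(0,0)$ | $y_i>y_j$ | **(R3)** | $(0,1)$ | $(y_j,\,y_i)$ |
| $(0,1)$ | $y_i\le y_j$ | **(R2)** | $(0,0)$ | $(y_j,\,y_i)$ |
| $(1,0)$ | $y_j=y_i+1$ | **(R1)** | $(0,1)$ | $(y_j-1,\,y_i+1)$ |
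| $(1,0)$ | $y_j\ge y_i+2$ | **(R2)** | $(0,0)$ | $(y_j-1,\,y_i+1)$ |
| $(1,1)$ | $y_j>y_i$ | **(R2)** | $(0,1)$ | $(y_j-1,\,y_i+1)$ |

∎

Hence the average load always equals $\mu$, the minimum load never decreases, and the maximum load never increases. Also, *some node is always without surplus*: this holds initially, and any step that changes a variable leaves its sender without surplus.

### C. Lyapunov Function

Restart the clock at any pair $(x,s)$ that the algorithm can reach. Let $a$ and $b$ be the smallest and largest loads at that moment, and keep these two numbers fixed. All later loads lie in $[a,b]$. Call a node *top* when its load is $b$, and *bottom* when its load is $a$. At each time let

- $t$ be the number of top nodes with surplus,
- $u$ be the number of top nodes without surplus,
- $v$ be the number of bottom nodes with surplus,
- $w$ be the number of all bottom nodes.

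Our Lyapunov function is
$$V:=H(u)+H(v)+H(w).\tag{3}$$
Its terms correspond to three successive steps. A bottom node clears its surplus, which lowers $v$. It then causes a top node to acquire a surplus, which lowers $u$. That top node then transfers a unit to the bottom, which lowers $w$ if $b-a\ge2$. Only the second step can be undone.

*Lemma* 3. The counts $v$ and $w$ never increase. The count $u$ increases only when the sender is a top node without surplus and the receiver is a top node with surplus, and then it increases by one.

*Proof.* A comparison changes only the receiver's surplus. It sets this surplus to $0$ at a bottom receiver. At a top receiver it sets it to $0$ only if the sender is also top. This proves the claims for comparisons.

Now consider a transfer. The sender ends without surplus and the receiver ends above $a$, so neither is then counted by $v$. The sender becomes bottom only if the receiver ceases to be bottom, so $w$ does not increase. Finally, the sender ends below $b$, and the receiver reaches $b$ only if $(y_j,y_i)=(b,b-1)$, in which case it ends with surplus. So neither is then counted by $u$. ∎

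## IV. CONVERGENCE TIME OF THE AVERAGING ALGORITHM

We keep Assumptions 1 and 2 and the notation of Section III-C. One estimate serves in both cases below. Choose a node without surplus. If $v\ge1$, each of the $v$ edges from this node to a bottom node with surplus is a comparison that lowers $H(v)$ by $1/v$. Since no edge raises $v$,
$$\Delta H(v)\le-1\ \text{ if } v\ge1,\qquad \Delta H(v)=0\ \text{ if } v=0.\tag{4}$$

### A. The case $b-a\ge2$

*Proposition* 1. Let $b-a\ge2$, and let $\tau$ be the first time at which there is no top node or no bottom node. Then
$$\mathbb E[\tau]\le NV(0)\le3NH(n-1).$$

*Proof.* Before time $\tau$ we have $t+u\ge1$ and $w\ge1$. In particular $u,v,w\le n-1$, which gives the second inequality. By Lemma 1 it remains to show that $\Delta V\le-1$ before time $\tau$.

There are $tw$ edges from a top node with surplus to a bottom node. Each is a transfer that lowers $w$ by one, because the sender ends at $b-1>a$. No edge raises $w$, so
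$$\Delta H(w)\le-tw\cdot\frac1w=-t.\tag{5}$$

Suppose $u=0$. Then $t\ge1$, and by Lemma 3 no edge raises $u$. Thus (4) and (5) give $\Delta V\le-t\le-1$.

Suppose $u\ge1$. By Lemma 3, at most $ut$ edges raise $u$, each by one. The $(w-v)u$ edges from a bottom node without surplus to a top node without surplus are comparisons that lower $u$ by one. Therefore
$$\Delta H(u)\le\frac{ut}{u+1}-\frac{(w-v)u}{u}\le t-(w-v).\tag{6}$$
When (5) and (6) are added, $t$ cancels, and we obtain
$$\Delta V\le\Delta H(v)-(w-v).$$
If $v\ge1$, the right side is at most $-1$ by (4) and $v\le w$. If $v=0$, it equals $-w\le-1$. ∎

### B. The case $b-a\le1$

*Proposition* 2. Let $b-a\le1$, and let $\tau$ be the first time at which $v=0$. Then $\mathbb E[\tau]\le NH(n-1)$, and $(x(k),s(k))\in\mathscr A$ for all $k\ge\tau$.

*Proof.* Some node is without surplus, so $v(0)\le n-1$. The bound follows from (4) and Lemma 1, applied to $H(v)$.

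The loads have average $\mu$ and differ by at most one, so $a=\lfloor\mu\rfloor$ and $b=\lceil\mu\rceil$. From time $\tau$ on we have $v=0$ by Lemma 3. A node of load $a$ then has state $a$. Any other node has load $b=a+1$, and hence state $a$ or $b$. ∎

### C. Proof of Theorem 2

Let $d\le M-m$ be the difference between the largest and smallest initial states, which are also the initial loads. If $d=0$, then $T_{qa}=0$ and (1) holds for this $x_0$.

Otherwise apply Proposition 1 repeatedly, restarting each time with the new values of $a$ and $b$. Each application lowers $b-a$ by at least one, so after at most $d-1$ of them Proposition 2 applies. By the strong Markov property,
$$E_{qa}(x_0)\le\big(3(d-1)+1\big)NH(n-1)<3NH(n-1)(M-m).$$
This proves (1). Inequality (2) follows because $H(n-1)\le1+(n-2)/2=n/2$ and the last term of (2) is nonnegative. ∎

## V. AN EXAMPLE

Consider **QA** under Assumptions 1 and 2 with $x_0=[2\ 1\cdots1\ 0]^T$, an initial state simulated in [1, Section V]. We show that
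$$n(n-1)\le E_{qa}(x_0)\le3n(n-1).\tag{7}$$

A transfer between loads that differ by one merely swaps them. So the multiset of loads can change only along the edge from the node of load $2$ to the node of load $0$, which is activated with probability $1/N$ at each step. The multiset must change before $\mathscr A$ is reached, since there all states equal $1$, and hence so do all loads. This proves the lower bound. A similar last-move argument appears in [7].

For the upper bound, $V(0)=2$, so by Proposition 1 all loads become equal after mean time at most $2N$. From then on, as long as $v\ge1$, there are $v(n-v)\ge n-1$ edges that lower $v$. At most $n-1$ decrements are needed, each of mean duration at most $N/(n-1)$. This proves (7).

The rules are invariant under adding an integer to all states. Hence, for any fixed interval $[m,M]$ containing three consecutive integers, the bound (1) is optimal up to a factor $O(\log n)$.

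## VI. CONCLUSIONS

We have proved both convergence time bounds of Cai and Ishii, for complete digraphs with uniform activation, by one-step drift estimates. For averaging, passing to loads reduces the proof to the three edge counts (4)–(6). For a fixed initial interval, it also lowers the bound from $O(n^3)$ to $O(n^2\log n)$.

We have not determined whether the logarithm is necessary. Other topologies would need a further idea: Lemmas 2 and 3 do not use completeness, but the edge counts do.
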